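# A convex fundamental lemma for fast-sampled nonlinear systems with generic sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most powerful unfalsified convex model of a time series is the closed convex hull of its shifts. We show that this model can represent a nonlinear system without loss. We consider smooth plants on a compact operating region, with one scalar sensor and piecewise constant inputs that act nondegenerately. For almost every $C^k$ sensor, $k\ge3$, the following holds for every such plant once the output is sampled fast enough. An output window that starts away from equilibria is not a mixture of other windows, and any mixture that nearly matches it is concentrated near the true state. Hence, if the data stay away from equilibria, the extreme points of the convex model are exactly the shifts of the data and their limits. With finite data, a linear program on the raw Hankel matrix continues such a window with error proportional to its optimal value. No basis functions are used. The required sampling rate depends on the sensor and on bounds for the plant. We show that the dependence on the sensor and the exclusion of equilibria cannot be removed.

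## I. Introduction

Behavioral systems theory describes a system by the set of its trajectories. Modeling then becomes a geometric problem: find the smallest set of a prescribed kind that contains the measured signal [1]. For linear time-invariant systems this set is a span, and the fundamental lemma [2] represents it by a Hankel matrix of raw data.

Padoan, Dörfler and Lygeros [3] extended this program to conical, convex and affine behaviors. They proved that the most powerful unfalsified convex model of a trajectory $w_d$ is

$$\mathcal C(w_d)=\operatorname{cl}\operatorname{conv}\{w_d,\sigma w_d,\sigma^2w_d,\dots\}.\tag{1}$$

Their finite-horizon results concern linear and affine dynamics. This leaves open what (1) retains when the data come from a nonlinear system.

One might expect it to retain little. An average of nonlinear trajectories is usually not a trajectory, and an average that matches the measured past might have an unrelated future. The objective of this paper is to show that, for typical sensors and fast sampling, this ambiguity does not occur away from equilibria.

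**Contributions:** We work with smooth plants whose inputs are piecewise constant and act nondegenerately. (i) We construct a prevalent set of scalar sensors, independent of the plant, for which sufficiently fast sampling makes every window that starts away from equilibria a stably exposed point of the convex hull of all windows (Theorem 1). (ii) We deduce that a behavior that stays away from equilibria is the set of extreme points of (1) if and only if the shifts of the data are dense in it (Theorem 2). The affine model of the same data may be the whole signal space. (iii) In the same setting, we give finite-data error bounds for simulation and for separating superposed responses by linear programming (Theorem 3 and Corollary 1). (iv) For continuous-time measurements, we prove extremality within any family of curves with enough bounded derivatives, without a hold or a nondegeneracy assumption (Theorem 4).

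**Related work:** Existing nonlinear versions of the fundamental lemma use known coordinates [4], reproducing kernels [5] or polynomial structure [6]. Preciado [7] convexifies a behavior by passing to probability laws on trajectories, whose extreme points are the Dirac measures. The model (1) keeps only the *means* of these laws, and our question is whether extremality survives. The 1-norm regularization of [8] was analyzed by Klädtke and Schulze Darup [9]. They show that it uses only extreme columns of the symmetrized data, and that it need not select nearby data. Corollary 1 gives a setting in which 1-norm fitting does select nearby data. In simplex projection [10], locality is imposed by a neighbor search.

The delay embedding theorems [11]–[13] make the window map injective for generic sensors, and [14] studies its conditioning. Injectivity does not prevent a window from being a mixture of others. Those theorems need far fewer samples than ours, but their exceptional sets depend on the plant. The geometric property we prove is related to neighborly embeddings of manifolds [15]. Our interpolating certificates follow the method of Candès and Fernandez-Granda [16], developed for random measurements in [17]. The new step is to obtain such certificates from the time samples of a single sensor, uniformly over all plants with given bounds.

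**Paper organization:** Section II introduces the setting and its basic obstructions. Section III states the main results. Section IV gives an explicit example, and Section V concludes. All proofs are in the appendix.

**Notation:** The shift is $(\sigma w)(t)=w(t+1)$, and sequence spaces carry the topology of pointwise convergence. The Hankel matrix $H_L(w)$ has columns $w|_{[i,i+L-1]}$. We write $\operatorname{ext}$ for the set of extreme points, $|\cdot|$ for Euclidean and induced norms, and $B_R$ for the closed ball of radius $R$ in $\mathbb R^n$. The Dirac measure at $z$ is $\delta_z$. For a signed measure $\nu$ on a set $\Omega$, its total variation norm is $\|\nu\|$, and

$$\|\nu\|_*=\sup\Big\{\int F\,d\nu:\ \|F\|_{C^2(\Omega)}\le1\Big\}.$$

## II. Sampled nonlinear behaviors

### A. Plants and their behaviors

Consider the system

$$\dot x=f(x,u),\qquad y=h(x),$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R$. The case $m=0$ is allowed. We call $f$ the *plant* and $h$ the *sensor*, and write $z=(x,u)\in\mathbb R^d$. Let $\gamma(s,z)$ be the state at time $s$ reached from $x$ under the constant input $u$.

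**Standing assumption.** The plant is $C^\infty$, and $\gamma(s,z)$ exists for all $s\ge0$. The operating region $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior. The map $z\mapsto(x,f(x,u))$ is an injective immersion on $\Omega$. The set $K\subseteq\Omega$ is compact, and $f\neq0$ on $K$.

The immersion condition is void for $m=0$. For control-affine plants, it says that the input vector fields are linearly independent. The region $\Omega$ may contain equilibria.

The input is held constant on unit intervals, and the output is sampled $N$ times per interval. One interval produces the *window*

$$Y(z)=\big(h(\gamma(j/N,z))\big)_{j=0}^{N-1}\in\mathbb R^N .$$

For compact $Z\subseteq\Omega$, the behavior $\mathcal B_Z$ consists of the sequences $w=(u,y)$ for which there is a state sequence $x$ such that

$$z(t)=(x(t),u(t))\in Z,\qquad x(t+1)=\gamma(1,z(t)),\qquad y(t)=Y(z(t))\tag{2}$$

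for all $t\in\mathbb Z_+$. This behavior is compact and shift-invariant.

Fix an integer $k\ge3$ and put $J=5(k+1)$. The next definition collects the prior bounds that determine the sampling rate.

**Definition 1.** Let $M\in\mathbb N$. The triple $(f,\Omega,K)$ is *$M$-regular* if $d\le M$, $\operatorname{diam}\Omega\le M$, and

- (a) $|\partial_s^j\partial_z^i\gamma|\le M$ on $[0,1]\times\Omega$ for $0\le i\le2$ and $0\le j\le J$;
- (b) $|x-x'|+|f(z)-f(z')|\ge|z-z'|/M$ for $z,z'\in\Omega$;
- (c) $|f|\ge1/M$ on $K$.

A nonzero signed measure is *$M$-sparse* if it is supported on at most $M$ points of $K$, at mutual distances at least $1/M$.

By compactness, every triple satisfying the standing assumption is $M$-regular for all large $M$.

### B. Generic sensors

The space $C^k(\mathbb R^n)$ carries the topology of $C^k$ convergence on compact sets. A Borel subset $\mathcal S$ is *prevalent* if there is a random function $\Psi\in C^k(\mathbb R^n)$ such that, for every fixed $h_0$, we have $h_0+\Psi\in\mathcal S$ almost surely. A property holds for *almost every* sensor if it holds on a prevalent set. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [18].

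### C. Obstructions

The next result shows why non-negative weights, motion and fast sampling are needed.

**Proposition 1.**

(i) Let $m=0$. Fix $N$ and a solution whose states at the times $j/N$, $j\in\mathbb Z_+$, are pairwise distinct. For almost every sensor, the closed affine hull of the shifts of the resulting data is all of $(\mathbb R^N)^{\mathbb Z_+}$.

(ii) Among any three equilibria, the window of one is a convex combination of the windows of the other two, for every $h$ and $N$.

(iii) Let $\dot x=2\pi(-x_2,x_1)$, $\Omega=B_2$ and $K=\{1\le|x|\le2\}$. For every $N$, there is a nonempty open set of sensors for which some element of $\mathcal B_K$ is a convex combination of other elements.

## III. From time series to nonlinear systems via convex hulls

### A. Mixtures of output windows

A combination of windows has the form $\int Y\,d\nu$ for a signed measure $\nu$ on $\Omega$. Convex combinations correspond to probability measures.

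**Definition 2.** A sensor is *$M$-exact with constant $\Lambda$* if

$$\int\operatorname{dist}(z,\operatorname{supp}\mu)^2\,d|\nu|+\|\nu-\mu\|_*\le\Lambda\Big(\|\nu\|-\|\mu\|+\Lambda\Big\|\int Y\,d(\nu-\mu)\Big\|_\infty\Big)\tag{3}$$

for every $N\ge\Lambda$, every $M$-regular triple, every $M$-sparse $\mu$, and every finite signed measure $\nu$ on $\Omega$.

For a probability measure $\nu$ and $\mu=\delta_z$ with $z\in K$, inequality (3) becomes

$$\int|z'-z|^2\,d\nu(z')+\|\nu-\delta_z\|_*\le\Lambda^2\Big\|\int Y\,d\nu-Y(z)\Big\|_\infty .\tag{4}$$

Thus a mixture that matches a window also matches every $C^2$ function of the hidden state, including future outputs.

**Theorem 1 (Almost every sensor is exact).** Let $k\ge3$.

(i) There is a prevalent $G_\delta$ set $\mathcal S\subset C^k(\mathbb R^n)$ such that every $h\in\mathcal S$ is $M$-exact for every $M$, with a constant $\Lambda(h,M)$.

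(ii) For each $M$, the $M$-exact sensors contain an open dense set. In particular, they include a dense set of polynomials.

(iii) There is a smooth stationary Gaussian field $\psi$ on $\mathbb R^n$ with the following property. For every $h_0\in C^k(\mathbb R^n)$, every $M$ and all small $\varepsilon>0$, the sensor

$$h_0+\varepsilon^{k+1/4}\psi(\cdot/\varepsilon)$$

is $M$-exact with constant $\varepsilon^{-k-1}$, with probability at least $1-C(h_0,M)\,\varepsilon^{1/8}$.

The set $\mathcal S$ is chosen before the plant, as is appropriate when the plant is unknown.

The mechanism is as follows. A typical sensor has structure at arbitrarily small scales, and a moving state reads this structure out as a high-frequency signature. A filter matched to the signature is a linear functional of the window. After a small correction, it attains its maximum only at the true state.

**Remark 1 (Linear sensors).** A given linear sensor need not be exact. However, exactness depends only on $h|_{B_M}$, so there is a smooth $M$-exact $h$ such that $h-x_1$ is compactly supported and arbitrarily $C^k$-small. In the coordinates $(h,x_2,\dots,x_n)$, the same behavior is produced by a linear sensor and a $C^{k-1}$-small perturbation of the plant. △

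In Sections III-B and III-C, we assume that **$(f,\Omega,K)$ is $M$-regular, $h$ is $M$-exact with constant $\Lambda$, and $N\ge\Lambda$.** For $h\in\mathcal S$, this covers every triple satisfying the standing assumption, once $N$ is large enough.

### B. Most powerful unfalsified models

Given $w_d\in\mathcal B_\Omega$, let $\mathcal D=\operatorname{cl}\{w_d,\sigma w_d,\dots\}$. This is the smallest closed shift-invariant behavior containing $w_d$, with no structure imposed. Let $\mathcal D_z$ be the set of its elements that start from $z(0)=z$.

**Theorem 2 (Convexification loses nothing).** Under the assumptions above, the following hold.

(i) For every $z\in K$,

$$\{(u,y)\in\mathcal C(w_d):\ y(0)=Y(z)\}=\operatorname{cl}\operatorname{conv}\mathcal D_z .$$

(ii) If $w_d\in\mathcal B_K$, then $\operatorname{ext}\mathcal C(w_d)=\mathcal D$. Consequently,

$$\mathcal B_K=\operatorname{ext}\mathcal C(w_d)$$

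if and only if the shifts of $w_d$ are dense in $\mathcal B_K$.

Part (i) says that taking the convex hull commutes with conditioning on the measured window. Given that window, a continuous linear cost has the same minimum over the convex model as over the true continuations in $\mathcal D$. In part (ii), density of the shifts plays the role of persistence of excitation.

### C. Finite data and finite horizons

Let $H=H_L(w_d)$, where $w_d$ is a finite record satisfying (2) with $Z=\Omega$. A trajectory $w$ of length $L$ is determined by its *parameter* $\theta=(z(0),u_f)$, where $u_f=(u(1),\dots,u(L-1))$. Let $\theta^i=(z^i,u_f^i)$ be the parameter of column $i$. Let $Y_p$ and $U_f$ be the blocks of $H$ that contain $y(0)$ and $u_f$.

To simulate the response to $u_f$ from a measured window $y(0)$, minimize

$$\mathcal E(g)=\|Y_pg-y(0)\|_\infty+\|U_fg-u_f\|_\infty+\sum_ig_i|u_f^i-u_f|^2\tag{5}$$

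subject to $g\ge0$ and $\mathbf 1^{\mathsf T}g=1$, and return $Hg$. This is a linear program in the measured data. Its last term, familiar from Delaunay interpolation, penalizes mixing different future inputs. No such term is needed for the outputs.

**Theorem 3 (Convex fundamental lemma).** Under the assumptions above, there is a constant $C$, independent of the data, such that the following hold for every trajectory $w$ of length $L$ in $\Omega$ with $z(0)\in K$.

(i) Every feasible $g$ satisfies $\|Hg-w\|_\infty\le C\,\mathcal E(g)$.

(ii) If some $\theta^i$ lies within distance $r$ of $\theta$, then $\min\mathcal E\le Cr$. If $\theta$ is a convex combination of such $\theta^i$, then $\min\mathcal E\le Cr^2$.

(iii) Suppose that all inputs lie in a fixed polytope and that $u(1),\dots,u(L-1)$ are vertices of it. Then (i) and (ii) hold without the last term of (5), with $C$ depending also on the polytope.

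For autonomous plants and for bang-bang inputs, simulation therefore amounts to fitting the known entries by a point of $\operatorname{conv}H$. Output noise of amplitude $\eta$ changes $\mathcal E$ by at most $2\eta$ and $Hg$ by at most $\eta$. It thus adds only $O(\eta)$ to the error, however long the record is.

The signed form (3) also covers a measurement $v=\int Y\,d\mu$ that superposes the responses of several copies of the plant, with unknown states and unknown real gains.

**Corollary 1 (Superpositions).** Under the assumptions above, let $\mu$ be $M$-sparse. Suppose that each point of its support is a convex combination of data points $z^i$ within distance $r$ of it. Let $\rho\ge\Lambda$, and let $g$ minimize

$$\|g\|_1+\rho\,\|Y_pg-v\|_\infty$$

over all real vectors. Then, for $\nu=\sum_ig_i\delta_{z^i}$, the left side of (3) is at most $C\rho\,r^2\|\mu\|$, with $C$ independent of $\mu$, $\rho$ and the data.

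### D. Continuous-time measurements

When the output is observed continuously, the hold and the immersion condition can be dropped.

**Theorem 4.** Let $h$ belong to the set $\mathcal S$ constructed for Theorem 1, and let $I$ be an open interval. Let $\mathcal X$ be a set of $C^J$ curves $I\to\mathbb R^n$ whose derivatives of orders $0,\dots,J$ are uniformly bounded. Let $\pi$ be a Borel probability measure on $\mathcal X$, for locally uniform convergence. If $x\in\mathcal X$ has nowhere vanishing velocity and

$$\int h(\tilde x(s))\,d\pi(\tilde x)=h(x(s))\quad\text{for all }s\in I,$$

then $\pi=\delta_x$.

This applies to any smooth plant, with states in a compact set and inputs bounded in $C^{J-1}$.

## IV. Convex prediction of a population model

An estimate like (4) can also hold with a linear sensor and a short window. We illustrate this with the chaotic logistic model

$$y(t+1)=\phi(y(t)),\qquad\phi(y)=4y(1-y),\qquad y\in[0,1].$$

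This is a discrete-time model, so we compute directly instead of applying Theorem 1.

The iterates $\phi^j$ are polynomials of degrees $1,2,4,\dots$. If the data take infinitely many values, their windows satisfy no nontrivial affine relation. The affine model then allows every future after every past.

Now let $g$ be convex weights on the columns of $H_3(w_d)$, whose first entries are $y_i$. For a true initial value $y$, put $e_j=\sum_ig_i\phi^j(y_i)-\phi^j(y)$. Since $\phi$ is quadratic,

$$\sum_ig_i(y_i-y)^2=(1-2y)e_0-\tfrac14e_1 .$$

On $[0,1]$, the first two derivatives of $\phi\circ\phi$ are bounded by $16$ and $160$. Taylor's formula gives

$$|e_2|\le16|e_0|+80\sum_ig_i(y_i-y)^2\le96|e_0|+20|e_1| .$$

Every convex combination that matches two consecutive population values therefore predicts the third exactly.

## V. Conclusion

For almost every sensor and sufficiently fast sampling, the convex models of [3] retain nonlinear behaviors that stay away from equilibria as their sets of extreme points. The result is structural. The sampling rate and the constants supplied by the proof can be very large, and covering the parameter space at resolution $r$ takes on the order of $r^{-(n+mL)}$ columns. It remains open to find sharp sampling rates, and to find checkable conditions for a prescribed analytic sensor.

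## Appendix

In parts A–C, $M$ is fixed. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $M$, $n$, $k$ and the function $\varphi$ below. Put

$$\tau=\frac1{4M^2},\qquad0<\varepsilon\le\frac\tau k,\qquad\lambda=\varepsilon^{k+1/4}.$$

The $k$-th difference with step $\varepsilon$ is $\Delta F(s)=\sum_{i=0}^k\omega_iF(s+i\varepsilon)$, where $\omega_i=(-1)^{k-i}\binom ki$.

### A. Matched filters

Fix a nonzero smooth real function $\varphi$ supported in $B_1$, and let

$$\kappa(q)=\int\varphi(\xi+q)\varphi(\xi)\,d\xi .$$

Let $\psi$ be the centered Gaussian field with covariance $\kappa(x-x')$. It has smooth sample paths, and its derivatives at points more than distance $2$ apart are uncorrelated. By Sobolev's inequality, its $C^k$ norm on a unit cube has moments of all orders. Covering $B_{R/\varepsilon}$ by $O(\varepsilon^{-n})$ cubes and using the moment of order $8n$ gives

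$$\mathbb E\|\psi\|_{C^k(B_{R/\varepsilon})}\le C_R\,\varepsilon^{-1/8}.\tag{6}$$

An *arc* $(\gamma,z)$ is a family of curves $[0,2\tau]\to\mathbb R^n$, parametrized by a neighborhood of $z\in\mathbb R^d$ with $d\le M$. We require that the derivatives listed in Definition 1(a) be continuous, and bounded by $M$ at the parameter $z$. An arc need not come from a plant. For $d=0$ it is a single curve.

An arc is *moving* if $|\partial_s\gamma(0,z)|\ge1/M$. Its velocity component in the initial direction then stays above $1/(2M)$ on $[0,\tau]$. Hence, during $[0,\tau]$, it spends time at most $4Mr$ in any ball of radius $r$.

For a smooth function $\chi$, a sensor $h$, a moving arc $(\gamma,z)$ and an arbitrary arc $(\tilde\gamma,z')$, define

$$Q(z,z')=\frac1\lambda\int_0^\tau\Delta\big[\chi(\gamma(\cdot,z)/\varepsilon)\big](s)\;\Delta\big[h(\tilde\gamma(\cdot,z'))\big](s)\,ds,$$

$$\bar Q(z,z')=\int_0^\tau\sum_{i,j}\omega_i\omega_j\,\kappa\Big(\frac{\tilde\gamma(s+j\varepsilon,z')-\gamma(s+i\varepsilon,z)}\varepsilon\Big)ds .$$

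Below, $D$ denotes any operator $(\varepsilon\partial_z)^\alpha(\varepsilon\partial_{z'})^\beta$ with $|\alpha|\le1$ and $|\beta|\le2$.

Let $\mathcal G(M,\varepsilon)$ be the set of sensors with $\|h\|_{C^3(B_M)}<\varepsilon^{-1/4}$ for which some smooth $\chi$ satisfies

$$\|\chi\|_{C^3(B_{M/\varepsilon})}\le\varepsilon^{-1/4},\qquad\sup|DQ-D\bar Q|<3\varepsilon^{1/8}.\tag{7}$$

The supremum is over all $D$ and all such pairs of arcs. For fixed $\chi$ it is continuous in $h$, so $\mathcal G(M,\varepsilon)$ is open. For $\varepsilon>\tau/k$, put $\mathcal G(M,\varepsilon)=\emptyset$.

**Lemma 1.** If $\|h_0\|_{C^k(B_M)}\le M'$, then $h=h_0+\lambda\psi(\cdot/\varepsilon)$ belongs to $\mathcal G(M,\varepsilon)$ with probability at least $1-C_{M'}\varepsilon^{1/8}$.

*Proof.* Constants in this proof may depend on $M'$, and we may assume that $\varepsilon$ is small. Take $\chi=\psi$. We first fix $D$ and a pair of arcs. Then $DQ=\int_0^\tau U(\tilde U+b)\,ds$, where

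$$U=(\varepsilon\partial_z)^\alpha\Delta[\psi(\gamma/\varepsilon)],\qquad\tilde U=(\varepsilon\partial_{z'})^\beta\Delta[\psi(\tilde\gamma/\varepsilon)],\qquad b=\lambda^{-1}(\varepsilon\partial_{z'})^\beta\Delta[h_0(\tilde\gamma)].$$

Moreover, $\mathbb E\int U\tilde U\,ds=D\bar Q$. The function $\partial_{z'}^\beta[h_0(\tilde\gamma)]$ has $k-|\beta|$ bounded derivatives in $s$. Therefore $|b|\le C\varepsilon^k/\lambda=C\varepsilon^{-1/4}$.

The variable $U(s)$ is a combination, with bounded coefficients, of derivatives of $\psi$ at points within distance $kM$ of $\gamma(s,z)/\varepsilon$. The analogous statement holds for $\tilde U$, so all their covariances are bounded. For fixed $t$, each of $\mathbb E\,U(s)U(t)$ and $\mathbb E\,U(s)\tilde U(t)$ vanishes unless $\gamma(s,z)$ lies in a certain ball of radius $C\varepsilon$. Since the first arc is moving, this confines $s$ to a set of measure at most $C\varepsilon$. Wick's formula gives

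$$\operatorname{Var}\int U\tilde U\,ds=\iint\big(\mathbb E[U_sU_t]\,\mathbb E[\tilde U_s\tilde U_t]+\mathbb E[U_s\tilde U_t]\,\mathbb E[\tilde U_sU_t]\big)\,ds\,dt\le C\varepsilon .$$

Likewise, $\operatorname{Var}\int Ub\,ds\le C\varepsilon\sup|b|^2\le C\varepsilon^{1/2}$.

A Gaussian chaos $X$ of degree at most $p$ satisfies $\mathbb P(|X|>t\|X\|_{L^2})\le\exp(-c_pt^{2/p})$ for $t\ge2$ [19, Theorem 6.7]. Applying this with $p=2$ and $p=1$ yields

$$\mathbb P\big(|DQ-D\bar Q|>2\varepsilon^{1/8}\big)\le2\exp(-c\,\varepsilon^{-1/4}).\tag{8}$$

We now make the estimate uniform. The quantities $DQ$ and $D\bar Q$ depend on the arcs only through the curves $\partial_z^\alpha\gamma(\cdot,z)$ and $\partial_{z'}^\beta\tilde\gamma(\cdot,z')$. These are boundedly many functions in a bounded subset of $C^J[0,2\tau]$. Such a set has an $\eta$-net, in the uniform norm and consisting of its own elements, of size at most $\exp(C\eta^{-1/J})$ [20].

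Take $\eta=\varepsilon^{k+1}$. The resulting net of pairs of arcs has at most $\exp(C\varepsilon^{-1/5})$ elements. By (6), (8) and Markov's inequality, the following both hold with probability at least $1-C\varepsilon^{1/8}$:

- $|DQ-D\bar Q|\le2\varepsilon^{1/8}$ for all $D$ throughout the net;
- $\|\psi\|_{C^3(B_{M/\varepsilon})}\le\varepsilon^{-1/4}$.

On this event, $|U|,|\tilde U|,|b|\le C\varepsilon^{-1/4}$ for all arcs. Passing to the nearest pair in the net changes $U$ and $\tilde U$ by at most $C\varepsilon^{-5/4}\eta$. Since $k\ge3$, it changes $b$ by at most $C\eta/\lambda=C\varepsilon^{3/4}$. Hence $DQ$ changes by at most $C\varepsilon^{1/2}$, while $D\bar Q$ changes by at most $C\eta/\varepsilon$. This proves (7). Finally, $\|h\|_{C^3(B_M)}\le M'+C\varepsilon^{k-3}<\varepsilon^{-1/4}$. ∎

### B. The mean response of the filter

**Lemma 2.** Let $\gamma=\tilde\gamma$ be the flow of an $M$-regular triple, and let $z\in K$. There is a smooth even function $P_z$ on $\mathbb R^d$, with $\|P_z\|_{C^3}\le C$, such that

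- (a) $P_z(0)-|P_z(v)|\ge c\min(|v|^2,1)$ for all $v$;
- (b) $|D\bar Q(z,z')|\le C\min(1,\varepsilon/|z-z'|)$ for all $z'\in\Omega$;
- (c) $|D\bar Q(z,z+\varepsilon v)-(-1)^{|\alpha|}\partial^{\alpha+\beta}P_z(v)|\le C_R\,\varepsilon$ if $|v|\le R$ and $z+\varepsilon v\in\Omega$.

In particular, $P_z(0)\ge c$ and $-\nabla^2P_z(0)\succeq cI$.

*Proof.* Suppose that a curve $q$ satisfies $|q(0)|+|\dot q(0)|\ge\ell/M$ and $|\dot q|,|\ddot q|\le M\ell$, where $\ell>0$. We claim that

$$\operatorname{meas}\{s\in[0,\tau]:|q(s)|\le r\}\le8Mr/\ell .\tag{9}$$

If $|q(0)|\ge\ell/(2M)$, then $|q|\ge\ell/(4M)$ on $[0,\tau]$. In that case the set is empty or the right side exceeds $\tau$. Otherwise $|\dot q(0)|\ge\ell/(2M)$, and the component of $q$ along $\dot q(0)$ increases at rate at least $\ell/(4M)$. This proves (9).

By Definition 1 and convexity of $\Omega$, (9) applies to $q(s)=\gamma(s,z')-\gamma(s,z)$ with $\ell=|z-z'|$. The integrand of $D\bar Q$ is bounded, and it vanishes unless $|q(s)|\le C\varepsilon$. This gives (b).

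For $p\ne0$, put $\varphi_p=\sum_i\omega_i\varphi(\cdot+ip)$ and

$$\kappa_p(q)=\int\varphi_p(\xi+q)\varphi_p(\xi)\,d\xi=\sum_{i,j}\omega_i\omega_j\,\kappa(q+(j-i)p).$$

The function $\varphi_p$ is smooth and compactly supported. It is nonzero, because its Fourier transform is $(e^{\mathrm ip\cdot\xi}-1)^k\hat\varphi(\xi)$. Such a function is not proportional to a nontrivial translate of itself, so $|\kappa_p(q)|<\kappa_p(0)$ for $q\neq0$. None of its directional derivatives vanishes identically, so

$$-\nabla^2\kappa_p(0)=\int\nabla\varphi_p\nabla\varphi_p^{\mathsf T}\succ0 .$$

Since $\kappa_p(q)=0$ for large $|q|$, compactness gives

$$\kappa_p(0)-|\kappa_p(q)|\ge c\min(|q|^2,1)\qquad\text{for }\tfrac1{2M}\le|p|\le M.\tag{10}$$

Let $p(s)=\partial_s\gamma(s,z)$ and $A(s)=\partial_z\gamma(s,z)$, and define

$$P_z(v)=\int_0^\tau\kappa_{p(s)}(A(s)v)\,ds .$$

Differentiating Definition 1(b) gives $|A(0)v|+|\dot A(0)v|\ge|v|/M$, first at interior points of $\Omega$ and then on all of $\Omega$ by continuity. Thus (9) applies to $q=Av$ with $\ell=|v|$. It shows that $|A(s)v|\ge c|v|$ on at least half of $[0,\tau]$. Together with (10), this gives (a).

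For $z'=z+\varepsilon v$, the argument of $\kappa$ in $\bar Q$ is $(j-i)p(s)+A(s)v+O(\varepsilon)$. Applying $\varepsilon\partial_{z'}$ and $\varepsilon\partial_z$ to this argument gives $A(s)+O(\varepsilon)$ and $-A(s)+O(\varepsilon)$. Applying $(\varepsilon\partial_{z'})^2$ gives $O(\varepsilon)$, and the mixed derivatives vanish. These errors are uniform for $|v|\le R$, so the chain rule gives (c). ∎

### C. Exact certificates

**Lemma 3.** If $\varepsilon$ is small enough in terms of $M$, then every $h\in\mathcal G(M,\varepsilon)$ is $M$-exact with constant $\Lambda=\varepsilon^{-k-1}$.

*Proof.* Fix $N\ge\Lambda$, an $M$-regular triple, and an $M$-sparse measure $\mu$ with support $E=\{z_l\}$. Write $P_l=P_{z_l}$. All terms $o(1)$ below tend to zero with $\varepsilon$, uniformly in these choices and in $h$.

*Step 1: sampling.* Take $\chi$ from (7). In $Q$, replace the signal $s\mapsto h(\gamma(s,z'))$ by $s\mapsto h(\gamma(\lfloor Ns\rfloor/N,z'))$, and call the result $Q_N$. The replacement changes the $z'$-derivatives of this signal, of orders $0$ to $2$, by at most $C\varepsilon^{-1/4}/N$. Hence

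$$|DQ_N-DQ|\le C\lambda^{-1}\varepsilon^{-1/2}/N\le C\varepsilon^{1/4},$$

and $DQ_N=D\bar Q+o(1)$. For $|\alpha|\le1$, the functions

$$\Phi_{l\alpha}(z')=(\varepsilon\partial_z)^\alpha Q_N(z_l,z')$$

have the form $a^{\mathsf T}Y(z')$ with $\|a\|_1\le C\varepsilon^{-k-1/2}$.

*Step 2: interpolation.* Consider the square matrix with entries $(\varepsilon\partial)^\beta\Phi_{l\alpha}(z_{l'})$, where $|\alpha|,|\beta|\le1$. By Lemma 2, it differs by $o(1)$ from the block diagonal matrix with blocks $P_l(0)$ and $-\nabla^2P_l(0)$. It therefore has a bounded inverse.

Consequently, any values and gradients of size at most $1$ on $E$ are attained by a combination $\Phi=a^{\mathsf T}Y$ of the $\Phi_{l\alpha}$ with bounded coefficients. By Step 1 and Lemma 2(b), this combination satisfies

$$\|a\|_1\le\Lambda/2,\qquad\|\Phi\|_{C^2(\Omega)}\le C\varepsilon^{-2}.\tag{11}$$

*Step 3: a peak function.* Let $\varsigma_l=\operatorname{sign}\mu(\{z_l\})$, and choose $\Phi$ with $\Phi(z_l)=\varsigma_l$ and $\nabla\Phi(z_l)=0$. Its coefficients are $\varsigma_l/P_l(0)+o(1)$ for $\alpha=0$, and $o(1)$ otherwise. By Lemma 2(b), there is $R=R(M)$ such that $|\Phi(z')|\le\frac14+o(1)\le\frac12$ whenever $\operatorname{dist}(z',E)\ge R\varepsilon$.

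On the convex set $\{v:|v|\le R,\ z_l+\varepsilon v\in\Omega\}$, consider

$$\Phi(z_l+\varepsilon v)-\varsigma_lP_l(v)/P_l(0).$$

This function and its gradient vanish at $v=0$. Its second derivatives are $o(1)$ by Lemma 2(b) and (c), so it is $o(1)|v|^2$. Lemma 2(a) now gives $|\Phi(z_l+\varepsilon v)|\le1-c|v|^2$ on this set. Since $\varepsilon\le1$ and $\operatorname{diam}\Omega\le M$, the two estimates yield

$$|\Phi(z')|\le1-c\operatorname{dist}(z',E)^2\qquad(z'\in\Omega).\tag{12}$$

*Step 4: the inequality.* Put $V=\int\operatorname{dist}(z',E)^2\,d|\nu|$ and $e=\|\int Y\,d(\nu-\mu)\|_\infty$. By (11) and (12),

$$\|\mu\|=\int\Phi\,d\mu\le\int\Phi\,d\nu+\tfrac12\Lambda e\le\|\nu\|-cV+\tfrac12\Lambda e .$$

Thus $\Gamma=\|\nu\|-\|\mu\|+\Lambda e$ satisfies $\Gamma\ge cV+\frac12\Lambda e$.

Given $F$ with $\|F\|_{C^2(\Omega)}\le1$, use Step 2 to choose $\Phi_F$ with the same values and gradients on $E$. Taylor's formula gives $|F-\Phi_F|\le C\varepsilon^{-2}\operatorname{dist}(\cdot,E)^2$ on $\Omega$. Therefore

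$$\Big|\int F\,d(\nu-\mu)\Big|\le\tfrac12\Lambda e+C\varepsilon^{-2}V .$$

It follows that $V+\|\nu-\mu\|_*\le C\varepsilon^{-2}\Gamma\le\Lambda\Gamma$, which is (3). ∎

### D. Proofs of the main results

*Proof of Theorem 1.* Part (iii) follows from Lemmas 1 and 3. Define

$$\mathcal S=\bigcap_{M}\ \bigcap_{i}\ \bigcup_{j\ge i}\mathcal G(M,2^{-j}).$$

This is a $G_\delta$ set. By Lemma 3, its elements are $M$-exact for every $M$.

To prove prevalence, take independent copies $\psi_j$ of $\psi$ and put

$$\Psi=\sum_{j\ge1}2^{-j(k+1/4)}\psi_j(2^j\,\cdot).$$

By (6), the $j$-th term has expected $C^k(B_R)$ norm at most $C_R2^{-j/8}$. Almost surely, the series therefore converges absolutely in $C^k(B_R)$ for every $R$.

Fix $h_0$ and $M$. Let $\Sigma<\infty$ be the sum of the $C^k(B_M)$ norms of $h_0$ and of all the terms. Condition on all terms except the $j$-th, and apply Lemma 1. For every $M'$, we obtain

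$$\mathbb P\big(h_0+\Psi\notin\mathcal G(M,2^{-j})\big)\le\mathbb P(\Sigma>M')+C_{M'}2^{-j/8}.$$

Letting $j\to\infty$ and then $M'\to\infty$ shows that the left side tends to zero. Each union in the definition of $\mathcal S$ thus contains $h_0+\Psi$ almost surely. This proves (i).

For large $i$, the open set $\bigcup_{j\ge i}\mathcal G(M,2^{-j})$ consists of $M$-exact sensors and contains the dense set $\mathcal S$. Polynomials are dense in $C^k(\mathbb R^n)$, so (ii) follows. ∎

*Proof of Theorem 2.* Let $\mathcal Z\subseteq\Omega^{\mathbb Z_+}$ be the closure of the shifts of a sequence $z(\cdot)$ that generates $w_d$. Let $W:\mathcal Z\to\mathcal D$ be the continuous surjection given by (2). Since $\mathcal Z$ is compact, $\mathcal C(w_d)$ is the compact set of barycenters $\int W\,d\pi$ of probability measures $\pi$ on $\mathcal Z$ [21, Section 1].

If such a barycenter has $y(t)=Y(z)$ with $z\in K$, then (4) shows that the time-$t$ marginal of $\pi$ is $\delta_z$. For $t=0$, the measure $\pi$ is therefore carried by the sequences that start at $z$. The barycenters of these measures form $\operatorname{cl}\operatorname{conv}\mathcal D_z$, and all of them have $y(0)=Y(z)$. This proves (i).

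In (ii), we can take $\mathcal Z\subseteq K^{\mathbb Z_+}$. Applying the same observation at every $t$ shows that each element of $\mathcal D$ has a unique representing measure $\pi$, which is a Dirac measure. Each such element is therefore extreme. Conversely, Milman's theorem [21, Section 1] states that the extreme points of a compact set $\operatorname{cl}\operatorname{conv}\mathcal D$ lie in $\operatorname{cl}\mathcal D$, which here equals $\mathcal D$. ∎

*Proof of Theorem 3.* A trajectory of length $L$ is a $C^2$ function of its parameter, and all the parameters lie in a fixed compact convex set. For feasible $g$, Taylor's formula gives

$$\|Hg-w\|_\infty\le C\Big|\sum_ig_i\theta^i-\theta\Big|+C\sum_ig_i|\theta^i-\theta|^2 .\tag{13}$$

The contribution of the future inputs is at most $C\mathcal E(g)$. The contribution of the $z^i$ is at most $C\|Y_pg-y(0)\|_\infty$, by (4) with $\nu=\sum_ig_i\delta_{z^i}$ and with the coordinates as test functions. This proves (i).

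For (ii), choose $g$ to be the indicated unit vector or convex combination, and bound the first two terms of (5) by (13). The third term is at most $Cr$ in the first case and $r^2$ in the second.

For (iii), the tangent cone of a polytope at a vertex $u$ is pointed. Hence there is a vector $a$ with $|u'-u|^2\le a^{\mathsf T}(u'-u)$ for all $u'$ in the polytope. The last term of (5) is therefore at most $C\|U_fg-u_f\|_\infty$. ∎

*Proof of Corollary 1.* Replace each atom of $\mu$ by the given convex combination of data points. This yields $g^*$ with $\|g^*\|_1\le\|\mu\|$ and, by Taylor's formula, $\|Y_pg^*-v\|_\infty\le Cr^2\|\mu\|$. Since $\|\nu\|\le\|g\|_1$ and $\rho\ge\Lambda$, optimality of $g$ bounds the bracket in (3) by $C\rho r^2\|\mu\|$. ∎

*Proof of Theorem 4.* Fix a point of $I$ and translate it to $0$. Choose $M$ so large that $[0,2\tau]\subset I$, every curve in $\mathcal X$ is an arc with $d=0$, and $x$ is moving. Write $Q(x,\tilde x)$ and $\bar Q(x,\tilde x)$ for the corresponding quantities.

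Since $Q(x,\tilde x)$ is linear in $h\circ\tilde x$, we have $\int Q(x,\tilde x)\,d\pi=Q(x,x)$. By the definition of $\mathcal S$ and (7),

$$\int\bar Q(x,\tilde x)\,d\pi-\bar Q(x,x)\to0$$

along a sequence $\varepsilon\to0$.

The integrand of $\bar Q(x,\tilde x)$ is bounded. It tends to $0$ where $\tilde x(s)\neq x(s)$. It tends to $\kappa_{\dot x(s)}(0)>0$ where both the positions and the velocities agree. The remaining times are isolated zeros of $\tilde x-x$, so they are countable. Dominated convergence gives

$$\int\int_0^\tau\kappa_{\dot x(s)}(0)\,\mathbf 1_{\{\tilde x(s)\ne x(s)\}}\,ds\,d\pi(\tilde x)=0 .$$

By continuity, $\tilde x(0)=x(0)$ for $\pi$-almost every $\tilde x$. Applying this at a countable dense set of times proves the claim. ∎

*Proof of Proposition 1.* (i) Fix $L$ and choose $NL+1$ columns of $H_L(w_d)$ with disjoint time ranges. They are affinely independent exactly when a certain nonzero polynomial in the values of $h$ at finitely many distinct points does not vanish. This holds almost surely after adding to any $h_0$ independent Gaussian multiples of disjoint bumps at those points. Intersecting these prevalent sets over $L$ shows that the affine hull projects onto every $\mathbb R^{NL}$. It is therefore dense.

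(ii) The three windows are multiples of $\mathbf 1$, so one lies between the other two.

(iii) Choose $z_0,\dots,z_{N+1}\in K$ with different norms. Their $N(N+2)$ sampled states are distinct. We can therefore choose $h$ so that $Y(z_0)$ lies in the interior of a simplex with vertices $Y(z_1),\dots,Y(z_{N+1})$. This persists under small perturbations of $h$. Since the flow has period $1$, the constant sequences $Y(z_l)$ belong to $\mathcal B_K$. ∎

## References

[1] J. C. Willems, "From time series to linear system, Part II: Exact modelling," *Automatica*, vol. 22, 1986.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems Control Lett.*, vol. 54, 2005.

[3] A. Padoan, F. Dörfler, and J. Lygeros, "Data-driven representations of conical, convex, and affine behaviors," arXiv preprint, 2023.

[4] J. Berberich and F. Allgöwer, "A trajectory-based framework for data-driven system analysis and control," *European Control Conf.*, 2020.

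[5] B. Hou and M. Raginsky, "A behavioral framework for data-driven modeling of nonlinear systems in vector-valued reproducing kernel Hilbert spaces," arXiv:2605.07052, 2026.

[6] A. Sasfi, F. Dörfler, I. Markovsky, and J. Eising, "Data-driven control of polynomial systems using implicit methods," arXiv:2611.24600, 2026.

[7] V. M. Preciado, "A measure-theoretic formulation of behavioral systems," arXiv:2605.01558, 2026.

[8] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conf.*, 2019.

[9] M. Klädtke and M. Schulze Darup, "On data usage and predictive behavior of data-driven predictive control with 1-norm regularization," *IEEE Control Syst. Lett.*, 2025, arXiv:2505.22307.

[10] G. Sugihara and R. M. May, "Nonlinear forecasting as a way of distinguishing chaos from measurement error in time series," *Nature*, vol. 344, 1990.

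[11] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Math.*, vol. 898, 1981.

[12] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[13] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[14] A. Eftekhari, H. L. Yap, M. B. Wakin, and C. J. Rozell, "Stabilizing embedology: Geometry-preserving delay-coordinate maps," arXiv:1609.06347, 2016.

[15] G. Kalai and A. Wigderson, "Neighborly embedded manifolds," *Discrete Comput. Geom.*, vol. 40, 2008.

[16] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[17] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, vol. 23, 2023.

[18] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

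[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[20] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[21] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed. Springer, 2001.
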